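# Near-optimal memoryless policies from polylogarithmically many sampled MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The utility of a memoryless policy is a lower bound on the Bayes-optimal utility, and it can be optimised on a sample of MDPs drawn from the belief. We ask how this sample must grow with the effective horizon $H$. The standard bound is linear in $H$, while for stationary policies a constant suffices. We show that for a fixed number $S\ge4$ of states, a fixed number $A\ge2$ of actions and a fixed accuracy, the answer is $(\log H)^{\Theta(AS^3)}$. The exponents in our upper and lower bounds are both asymptotic to $AS^3/2$ as $S$ and $A$ grow. Below the lower bound, the sampled optimum can overestimate the true one by a constant even under a product-Dirichlet belief. We also show that no bound polynomial in $S$, $A$ and $\log H$ is possible.

## 1 Setting

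An agent acts in a Markov decision process (MDP) $\mu$ with $S\ge2$ states and $A$ actions, starting from a fixed state. The MDP has transition probabilities $P_\mu(y\mid s,a)$ and mean rewards $r_\mu(s,a)\in[0,1]$, neither of which depends on time. For a discount factor $\gamma\in(0,1)$, the effective horizon is $H=1/(1-\gamma)$. The normalised utility of a policy $\pi$ is

$$u_\mu(\pi)=(1-\gamma)\,\mathbb E_{\mu,\pi}\sum_{t\ge0}\gamma^t r_\mu(s_t,a_t)\in[0,1].$$

The agent does not know $\mu$. It holds a belief $\xi$, which is a probability measure on MDPs, and evaluates policies by $u_\xi(\pi)=\int u_\mu(\pi)\,d\xi(\mu)$.

A policy is *memoryless* if its action distribution depends only on the time and the current state. We write $\mathcal P_1$ for this class. A deterministic memoryless policy is a sequence of *decision rules*, that is, maps from states to actions. A randomised one is a mixture of deterministic ones, with weights independent of $\mu$, since the action for every time and state can be drawn in advance.

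### 1.1 Planning from sampled MDPs

Let $\mu_1,\dots,\mu_n$ be independent draws from $\xi$, each revealed in full. The empirical utility is $\hat u_n(\pi)=\frac1n\sum_i u_{\mu_i}(\pi)$.

**Definition 1 (Sample complexity).** $n^*(\epsilon,H)$ is the least $n$ for which some possibly randomised procedure maps $\mu_1,\dots,\mu_n$ to a policy $\hat\pi\in\mathcal P_1$ such that, for every belief $\xi$,

$$\mathbb E\,u_\xi(\hat\pi)\ge\sup_{\pi\in\mathcal P_1}u_\xi(\pi)-\epsilon .$$

We place no limit on computation. Unless stated otherwise, constants may depend on $S$ and $A$, and $o(1)$ refers to $H\to\infty$.

### 1.2 Related work and main contribution

Dimitrakakis [1] proposed to bound the Bayes-optimal utility from below with memoryless policies, computed by backwards induction on sampled MDPs (the MSBI algorithm). The same optimisation problem is now studied under the name of multi-model MDPs [2, 3]. The proof of Lemma 2 in [1] asserts that an empirical maximiser is within $3n^{-1/3}$ of the best memoryless policy, in our normalisation. This would make $n^*$ independent of $H$. However, the Hoeffding bound used there applies to one policy at a time, and our lower bounds show that the assertion cannot hold.

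The usual repair is a union bound over all truncated policies, in the manner of [4, 5]. It gives $n^*=O(\epsilon^{-2}SH\log A\,\log(1/\epsilon))$, the best horizon dependence we know of for arbitrary beliefs. For the $A^S$ deterministic stationary policies, the same argument has no factor $H$. Bounds for history-dependent policies [6, 7] restrict the belief, by requiring bounded likelihood ratios, finite support or a smooth density.

Our main result is that for $S\ge4$, $A\ge2$ and fixed $\epsilon\in(0,1/2)$,

$$(\ln H)^{\kappa_--o(1)}\le n^*(\epsilon,H)\le O\big((\ln H)^{\kappa_+}\big),$$

where

$$\kappa_-=\big((A-1)S-2\big)\binom{S-2}{2},\qquad \kappa_+=AS\left[\binom S2+1\right].$$

Both exponents are $\Theta(AS^3)$, and both are asymptotic to $AS^3/2$ as $S,A\to\infty$. The upper bound is attained by empirical maximisation (Theorem 1), and the lower bound applies to every procedure (Theorem 2).

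The horizon matters because a memoryless policy can use the state of the MDP as a memory with $S$ values, and so run statistical tests on the transitions. The power of time-varying finite memory goes back to Cover [9]. Its quantitative form is the *coin problem* of Brody and Verbin [10]. Steinberger [11] showed that the smallest bias of a coin detectable by a read-once branching program of constant width $w$ and length $T$ has order $(\log T)^{-(w-2)}$; see also [12, Theorem 1.5].

Lemma 1 below adapts the random restriction argument of [10–12] to arbitrary stochastic matrices. Our lower bound uses the alternating amplification of Valiant [13] and Amano [14], which also underlies the coin problem. What determines the exponent is a finer fact: *the $j$-th largest probability in a transition row can be measured to relative precision only about $(\log H)^{-(S-j)}$*. We prove this limit in Lemma 2. We then show that a single policy nearly attains it for almost all transition probabilities at once.

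## 2 Sensitivity of memoryless policies

A deterministic memoryless policy turns an MDP into a time-inhomogeneous Markov chain. We first bound the effect of small relative changes to such a chain.

A *perturbed chain* of width $S$ and length $T$ consists of:

- stochastic matrices $P_1,\dots,P_T$ of compatible sizes, with at most $S$ rows and columns;
- matrices $E_1,\dots,E_T$ of the same sizes, with zero row sums;
- an initial state $x_0$ and a vector $g$ with entries in $[0,1]$.

By padding, we may take all the matrices to be $S\times S$. The *derivative* of the chain is

$$D=\sum_{t=1}^T\big(P_1\cdots P_{t-1}E_tP_{t+1}\cdots P_Tg\big)(x_0).$$

The chain is *$c$-bounded* if $|E_t|\le cP_t$ entrywise for all $t$. Let $\Lambda_S(T)$ be the supremum of $|D|$ over 1-bounded chains of width $S$ and length at most $T$. Let $Z_t$ be the set of states having positive probability after $t$ steps. We use three observations.

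**(a) Averaging.** If the pairs $(P_t,E_t)$ are replaced by independent random pairs with the same means, then the expected derivative is $D$. Indeed, each summand has exactly one factor from each step.

**(b) Crude bound.** A 2-bounded chain has $|D|\le T$, since $|E_th|=|E_t(h-\frac12)|\le1$ whenever $h$ has entries in $[0,1]$.

**(c) Blocks.** Let $w\ge2$. Suppose that a 2-bounded chain can be cut into blocks at times $t$ with $|Z_t|\le w$, so that each block has at most $L$ steps for which $E_t$ has a nonzero row in $Z_{t-1}$. Then $|D|\le2L\Lambda_w(T)$.

To see (c), replace each block by its product $\tilde P$ and by the sum $\tilde E$ of the products with one $P_t$ replaced by $E_t$. Restrict both to the states reachable at the two ends of the block. At most $L$ terms of $\tilde E$ are nonzero, so $|\tilde E|\le2L\tilde P$. Multiply the last pair by the matrix with rows $(g(y),1-g(y))$, and use $(1,0)$ as the final vector. The result is a $2L$-bounded chain of width $w$ with the same derivative.

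**Lemma 1.** *For $S,T\ge2$, we have $\Lambda_S(T)\le(35\ln T)^{S-2}$.*

*Proof.* Let $S=2$. Put $h_t=P_{t+1}\cdots P_Tg$ and $\Delta_t=|h_t(1)-h_t(2)|$, so that $\Delta_{t-1}=|P_t(1,1)-P_t(2,1)|\,\Delta_t$. For either state $x$,

$$|E_th_t(x)|\le\min_yP_t(x,y)\,\Delta_t\le\Delta_t-\Delta_{t-1}.$$

Summing gives $|D|\le1$.

Now let $S\ge3$. For a stochastic matrix $P$, define $\omega(P)=\max_x(1-\max_yP(x,y))$. Draw a random map $G$ by sampling each $G(x)$ independently from $P(x,\cdot)$. Given all values but one, at most one choice of the remaining value makes $G$ a bijection. Hence $G$ is non-injective with probability at least $\omega(P)$.

We first reduce to chains in which every step is either deterministic with $E_t=0$, or *noisy*, meaning that $\omega(P_t)\ge1/4$. Write $\omega=\omega(P_t)$. If $\omega=0$, the step is of the first kind. If $0<\omega<1/4$, let $M$ be the zero-one matrix selecting the largest entry in each row. Then

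$$(P_t,E_t)=(1-4\omega)(M,0)+4\omega(R,F),\qquad R=M+\frac{P_t-M}{4\omega},\quad F=\frac{E_t}{4\omega}.$$

The matrix $R$ is stochastic and $\omega(R)=1/4$. At the unselected entries, $|F|\le R$. At the selected entries, zero row sums give $|F|\le1/4\le R$. The reduction follows from (a).

Replace each noisy step independently by $(P_t,2E_t)$ or by $(G_t,0)$, with equal probabilities, where $G_t$ is a random map drawn from $P_t$. Each noisy step becomes a non-injective map with probability at least $1/8$, and in that case $|Z_t|\le S-1$. Let $L=\lceil15\ln T\rceil$. The probability that some $L$ consecutive noisy steps contain no such map is at most $T(7/8)^L\le1/T$. By (a), (b) and (c),

$$\Lambda_S(T)\le2L\Lambda_{S-1}(T)+1.$$

Since $2L+1\le35\ln T$, the claim follows by induction. ∎

The next lemma improves the exponent when the perturbed row is spread over several successors. Such a row overwrites much of the information held in the state.

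**Lemma 2.** *Let $2\le j\le S$ and $T\ge2$. Suppose that for each $t$ with $E_t\ne0$ there are a state $x_t$, a set $Y_t$ of $j$ states and a number $\beta_t>0$, such that $E_t$ is supported on $\{x_t\}\times Y_t$ and*

$$|E_t(x_t,y)|\le\beta_t\le P_t(x_t,y)\qquad\text{for all }y\in Y_t.$$

*Then $|D|=O\big((\ln T)^{\max\{S-j,\,1\}}\big)$.*

*Proof.* We randomise all steps independently. Replace every row other than $x_t$ by a point mass drawn from that row. If $E_t=0$, do this for all rows. Otherwise, treat row $x_t$ independently in one of three ways.

- With probability $1-j\beta_t$, use a point mass drawn from the normalisation of $P_t(x_t,\cdot)-\beta_t\mathbf 1_{Y_t}$.
- With probability $j\beta_t/2$, use a point mass at a uniform element of $Y_t$. Call the step *frozen*.
- With probability $j\beta_t/2$, use the uniform distribution on $Y_t$. Call the step *live*.

A live step receives the perturbation $2E_t/(j\beta_t)$, and all other steps receive zero. The means are preserved and the new chain is 2-bounded. From now on, $Z_t$ refers to the new chain.

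Put $w=\max\{S-j+1,2\}$, and call time $t$ *narrow* if $|Z_t|\le w$. Call step $t$ *relevant* if it is frozen or live and $x_t\in Z_{t-1}$. Any other step acts deterministically on $Z_{t-1}$, with zero perturbation there, and has $|Z_t|\le|Z_{t-1}|$.

Suppose that time $t-1$ is not narrow, and condition on the past and on step $t$ being relevant. Consider the image of $Z_{t-1}\setminus\{x_t\}$. If it has fewer than $|Z_{t-1}|-1$ elements, then any frozen step gives $|Z_t|<|Z_{t-1}|$. Otherwise it has at least $S-j+1$ elements, so it meets $Y_t$, and a frozen step that sends $x_t$ into it gives the same inequality. In both cases, the size decreases with probability at least $1/(2j)$.

Divide the relevant steps into consecutive groups of $j$. Call a group *wide* if it is complete and no time from just before its first step to just after its last is narrow. Since $j$ successive decreases force a narrow time, each group is wide with probability at most $1-(2j)^{-j}$, conditionally on the history up to the end of the previous group. Let $\ell=\lceil2(2j)^j\ln T\rceil$. The probability that some $\ell$ consecutive groups are wide is at most $T\cdot T^{-2}$.

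Outside this event, cutting at all narrow times leaves at most $j(\ell+2)$ relevant steps in each block. Observations (a), (b) and (c) give

$$|D|\le2j(\ell+2)\Lambda_w(T)+1,$$

which is $O((\ln T)^{w-1})$ by Lemma 1. ∎

### 2.1 Sample complexity

Lemma 2 implies that only polylogarithmically many MDPs can be told apart through the utilities of memoryless policies.

**Lemma 3.** *For $\eta\in(0,1/2)$, the set of all MDPs can be partitioned into*

$$N=O\big(\eta^{-AS^2}\ln^{\kappa_+}(H/\eta)\big)$$

*measurable cells, such that $\sup_{\pi\in\mathcal P_1}|u_\mu(\pi)-u_{\mu'}(\pi)|=O(\eta)$ whenever $\mu$ and $\mu'$ lie in the same cell.*

*Proof.* Set

$$T=\lceil H\ln(1/\eta)\rceil+2,\qquad\tau=\eta/T,\qquad\delta_j=\eta\,(\ln T)^{-\max\{S-j,1\}}.$$

Smooth each transition row by mixing it with the uniform distribution, with weight $\tau$. For each pair $(s,a)$, list the successors $y_1,\dots,y_S$ in order of their smoothed probabilities $p_1\ge\dots\ge p_S\ge\tau/S$, breaking ties by a fixed rule. The cell of an MDP records, for each pair:

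- this ordering;
- the integer $\lfloor r_\mu(s,a)/\eta\rfloor$;
- the integers $\lfloor(\ln p_j)/\delta_j\rfloor$ for $2\le j\le S$.

The integer for $p_j$ takes $O(\eta^{-1}\ln^{1+\max\{S-j,1\}}(H/\eta))$ values. The bound on $N$ follows from

$$\sum_{j=2}^S\big(1+\max\{S-j,1\}\big)=\binom S2+1 .$$

Let $\mu$ and $\mu'$ share a cell. It suffices to consider deterministic $\pi$. Times $t\ge T$ have total weight $\gamma^T\le\eta$, so we need only compare the expected rewards at each time $t<T$. Smoothing changes each of these by at most $T\tau=\eta$. Replacing $r_{\mu'}$ by $r_\mu$ costs at most $\eta$.

Join the two smoothed kernels by a line segment. In row $(s,a)$, its direction is

$$\sum_{j=2}^S(p_j'-p_j)(\mathbf 1_{y_j}-\mathbf 1_{y_1}).$$

At any point of the segment, the probabilities $\bar p_i$ of this row satisfy $\bar p_1\ge\dots\ge\bar p_S$. They also satisfy $|p_j'-p_j|\le(e^{\delta_j}-1)\bar p_j\le2\delta_j\bar p_j$ for $j\ge2$.

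The derivative of the expected reward along the segment is a sum over triples $(s,a,j)$. Each term is $2\delta_j$ times the derivative of a chain satisfying Lemma 2. Specifically, at the steps where $\pi$ chooses $a$ in $s$, we take $x_t=s$, $Y_t=\{y_1,\dots,y_j\}$ and $\beta_t=\bar p_j$, and at all other steps $E_t=0$. By the choice of $\delta_j$, each term is $O(\eta)$. Integrating along the segment completes the proof. ∎

**Theorem 1.** *There is a constant $C=C(S,A)$ with the following property. For every belief $\xi$, every $\epsilon\in(0,1/2)$ and every $n\ge C\epsilon^{-AS^2-2}\ln^{\kappa_+}(H/\epsilon)$,*

$$\mathbb E\sup_{\pi\in\mathcal P_1}|\hat u_n(\pi)-u_\xi(\pi)|\le\epsilon/2 .$$

*In particular, a maximiser of $\hat u_n$ has expected loss at most $\epsilon$, and $n^*(\epsilon,H)=O((\ln H)^{\kappa_+})$ for fixed $\epsilon$.*

*Proof.* Let $\xi_i$ and $\hat\xi_i$ be the true and empirical masses of the $i$-th cell in Lemma 3. Replacing each MDP by a fixed representative of its cell bounds the supremum by $O(\eta)+\sum_i|\hat\xi_i-\xi_i|$. The sum has expectation at most $\sum_i\sqrt{\xi_i/n}\le\sqrt{N/n}$. Take $\eta$ to be a small multiple of $\epsilon$. The loss of an empirical maximiser is at most twice the supremum. ∎

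## 3 Lower bounds

We now construct MDPs that a memoryless policy can identify while acting in them. Let $S\ge4$ and $A\ge2$, and number the states $0,\dots,S-1$ modulo $S$.

Action 0 sends every state $s$ to $s+1$. Action 1 sends state 0 to 2, and state 1 to itself. These are the *control* pairs. The other $\phi=(A-1)S-2$ state-action pairs are *free*. A free pair $c=(s,a)$ leads to $s+j$ with probability $p_{c,j}$, for $1\le j\le S$.

The *holding rule* uses action 1 in states 0 and 1, and action 0 elsewhere. It fixes state 1 and cycles through all the other states.

**Words.** A *word* is a finite sequence of decision rules. Using action 0 everywhere rotates the states. The holding rule followed by $S-1$ rotations transposes 0 and 1. Using action 1 only in state 0, followed by $S-1$ rotations, sends 0 to 1 and fixes the other states.

Conjugating by rotations gives all adjacent transpositions, so every permutation is realised by a word of length $O(S^3)$. The same holds for the map "move $x$ to $y$", which fixes every state except $x$.

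For a free pair $c=(s,a)$, use $a$ in state $s$ and action 0 elsewhere, and then rotate $S-1$ times. Conjugating by a permutation gives the following word, for any enumeration $x_1,\dots,x_S$ of the states: it sends $x_1$ to $x_j$ with probability $p_{c,j}$, and fixes every other state. We call this word a *toss* of $c$. It also has length $O(S^3)$, and the constants in these lengths are absolute.

**Gates.** A *$q$-gate* from $x$ to $y$, with a scratch set $B$ containing neither, sends $x$ to $y$ with probability $q$ and leaves it at $x$ otherwise. It fixes every state outside $B\cup\{x\}$. There are two ways to build new gates.

- *Repetition.* Running a $q$-gate $m$ times gives a $(1-(1-q)^m)$-gate.
- *Negation.* Take an additional scratch state $z$. Run a $q$-gate from $x$ to $z$ a total of $m$ times, move $x$ to $y$, and then move $z$ to $x$. This gives a $(1-q)^m$-gate from $x$ to $y$.

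### 3.1 Identifying the MDP without memory

Fix a constant $K\ge2$, on which the constants below may also depend, and put

$$\lambda=\frac{\ln H}{2S(2K)^S},\qquad\lambda_j=(2K)^jS\lambda,\qquad b=(\ln\lambda)^2 .$$

Thus $e^{\lambda_S}=\sqrt H$. We assume throughout that $H$ is sufficiently large. A transition kernel of the above form is *regular* if

$$\lambda_j\le-\ln p_{c,j}\le K\lambda_j\qquad\text{for all free }c\text{ and }2\le j\le S.$$

A *coordinate* is a pair $(c,j)$ with $c$ free and $2\le j\le S-2$. There are $d=\phi(S-3)$ coordinates. For each of them, define

$$k_j=S-j-2,\qquad\eta_j=b\,(2/\lambda)^{k_j},\qquad\theta_{c,j}=(-1)^{k_j}\,\frac{\ln p_{c,j}}{\eta_j}.$$

Over regular kernels, the $\theta_{c,j}$ range independently over intervals of length $\Theta(\lambda^{k_j+1}/b)$. Moreover,

$$\sum_{(c,j)}(k_j+1)=\phi\binom{S-2}2=\kappa_-.\tag{3.1}$$

We use states 0 and 1 for output, state 2 for "undecided" and state 3 for "rejected". The remaining $S-4$ states are scratch.

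**Lemma 4.** *For every regular kernel $\mu$ and coordinate $(c,j)$, there is a word of length $O(e^{Kλ_j+Sλ})$ that behaves as follows in every regular kernel $\mu'$. It fixes states 0, 1 and 3. Started from 2, with probability at least $1-3e^{-b/2}$:*

- *it ends in $\{2,3\}$;*
- *it ends at 2 if $\mu'=\mu$;*
- *it ends at 3 if $\theta_{c,j}(\mu')\ge\theta_{c,j}(\mu)+1$.*

*Proof.* Toss $c$ with $x_1=2$, taking $x_2,\dots,x_{j-1}$ to be scratch states, and then move these scratch states back to 2. Call the outcomes $x_{j+1},\dots,x_S$ *leaks*. We first analyse the ideal process in which a leak is treated as the outcome $x_1$. In that process we have a $p_{c,j}$-gate from 2 to $x_j$, with $j-2$ scratch states.

The remaining scratch states allow $k=k_j$ nested negations, the outermost having target 3. Let $q_0$ and $q_0'$ be the values of $p_{c,j}$ in $\mu$ and $\mu'$. For $0\le l<k$, choose

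$$m_l=\left\lceil\frac{\lambda}{-\ln(1-q_l)}\right\rceil,\qquad q_{l+1}=(1-q_l)^{m_l},\qquad q'_{l+1}=(1-q'_l)^{m_l}.$$

Since $q_0\le e^{-\lambda}$, induction gives $e^{-\lambda}/2\le q_l\le e^{-\lambda}$ for $1\le l\le k$. For $0<\eta\le1$, Bernoulli's inequality yields

$$q_l'\ge e^{\eta}q_l\ \Longrightarrow\ q'_{l+1}\le q_{l+1}^{\,e^\eta}\le e^{-\lambda\eta/2}q_{l+1},$$

$$q_l'\le e^{-\eta}q_l\ \Longrightarrow\ q'_{l+1}\ge q_{l+1}^{\,e^{-\eta}}\ge e^{\lambda\eta/2}q_{l+1}.$$

Each negation therefore reverses the sign of a logarithmic gap and multiplies its guaranteed size by $\lambda/2$. If $\theta_{c,j}(\mu')\ge\theta_{c,j}(\mu)+1$, then $(-1)^k\ln(q_0'/q_0)\ge\eta_j$. It follows that $q_k'\ge e^bq_k$, because every value of $\eta$ used along the way is at most $2b/\lambda\le1$.

Finally, repeat the resulting gate $\lceil e^{-b/2}/q_k\rceil$ times. In $\mu$, it moves the state to 3 with probability at most $e^{-b/2}+q_k\le2e^{-b/2}$. When $q'_k\ge e^bq_k$, it fails to do so with probability at most $\exp(-e^{b/2})\le2e^{-b/2}$.

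The repetition count at level $l$ is at most $2\lambda/q_l$, for $0\le l\le k$. Hence the number of tosses is at most

$$2\lambda e^{K\lambda_j}(4\lambda e^\lambda)^k\le e^{K\lambda_j+S\lambda}.$$

Each toss leaks with probability at most $Se^{-\lambda_{j+1}}=Se^{-2K\lambda_j}$. The real and ideal processes can thus be coupled so that they differ with probability at most $Se^{S\lambda-K\lambda_j}\le e^{-b/2}$. States 0, 1 and 3 are fixed by every toss and move used, so they are fixed exactly. ∎

Call a set of kernels *separated* if their vectors $\theta$ are at pairwise $\ell_\infty$ distance at least $d$.

**Lemma 5.** *Let $\mu_1,\dots,\mu_N$ be separated regular kernels, with arbitrary labels $y_1,\dots,y_N\in\{0,1\}$. There is a word of length at most $\sqrt H$ which, in each $\mu_i$, ends at state $y_i$ with probability $1-o(1)$. The error term is uniform over kernels and labels.*

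*Proof.* By separation and (3.1), $N=O(\lambda^{\kappa_-})$. Order the kernels by nondecreasing sum of coordinates. For $i<i'$, the vector $\theta(\mu_{i'})-\theta(\mu_i)$ has a nonnegative sum and an entry of absolute value at least $d$. As it has $d$ entries, one of them is at least 1.

First move the initial state to 2. Then, for $i=1,\dots,N$, play the following round.

1. Run the $d$ words of Lemma 4 for the kernel $\mu_i$.
2. Move 2 to $y_i$.
3. Move 3 to 2.

Suppose that the true kernel is $\mu_{i'}$ and that no word of Lemma 4 fails. In each round $i<i'$, step 1 ends at 3, so the round ends at 2. In round $i'$, step 1 ends at 2, so the round ends at $y_{i'}$. All later rounds fix that state.

The probability of a failure is at most $3Nde^{-b/2}=o(1)$. The total length is $O(Ne^{K\lambda_{S-2}+S\lambda})$, which is at most $e^{\lambda_S}=\sqrt H$. ∎

**Theorem 2.** *For $S\ge4$, $A\ge2$ and fixed $\epsilon\in(0,1/2)$, we have $n^*(\epsilon,H)\ge(\ln H)^{\kappa_--o(1)}$.*

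*Proof.* Take $K=2$. By (3.1), a grid of spacing $d$ gives $N=\Theta(\lambda^{\kappa_-}/b^d)=(\ln H)^{\kappa_--o(1)}$ separated regular kernels.

For $y\in\{0,1\}^N$, give the $i$-th kernel the reward $\mathbf 1\{s=1\}$ if $y_i=1$, and the reward $\mathbf 1\{s\ne1\}$ if $y_i=0$. Let $\xi_y$ be uniform on the resulting MDPs. Play the word of Lemma 5, and then the holding rule forever. The first $\sqrt H$ steps have total discounted weight $o(1)$, so this policy has utility $1-o(1)$ under $\xi_y$.

Now draw $y$ uniformly, and run any procedure on $n$ samples from $\xi_y$. At most $n$ labels are revealed. Given the sample and the output, every other label is still uniform. The two possible rewards add up to one, so the output has expected utility exactly $1/2$ on each unsampled MDP. Consequently,

$$\mathbb E\,u_{\xi_y}(\hat\pi)\le\frac12+\frac n{2N}.\tag{3.2}$$

An expected loss of at most $\epsilon$ for every $y$ therefore requires $n\ge(1-2\epsilon-o(1))N$. ∎

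### 3.2 Application to Dirichlet beliefs

The beliefs of Theorem 2 correlate rewards with transitions. The empirical optimum also overfits under the conjugate family used in [1], where all transition rows and rewards are independent.

**Theorem 3.** *Let $S\ge4$, $A\ge2$ and $\delta>0$. For all sufficiently large $H$, there is a belief $\xi$ with independent Dirichlet transition rows and independent $\mathrm{Beta}(1,1)$ mean rewards, such that $u_\xi(\pi)=1/2$ for every $\pi\in\mathcal P_1$, while*

$$\mathbb E\sup_{\pi\in\mathcal P_1}\hat u_n(\pi)\ge0.6\qquad\text{for all }1\le n\le(\ln H)^{\kappa_--\delta}.$$

*Proof.* The rewards have mean $1/2$ and are independent of the trajectory of any fixed memoryless policy. This gives the first claim.

Give each control row the Dirichlet parameter 1 on its intended successor and $H^{-2}$ elsewhere. By coupling, making these rows deterministic changes every utility by at most $H$ times their total unintended mass. This has expectation $O(1/H)$, so we may treat them as deterministic.

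Give each free row the parameters $(1,\alpha_2,\dots,\alpha_S)$, with $\alpha_j=1/(\sqrt K\lambda_j)$. On the region $\sum_{j\ge2}e^{-v_j}<1$, the variables $v_j=-\ln p_{c,j}$ have joint density

$$\frac{\Gamma(1+\sum_j\alpha_j)}{\prod_j\Gamma(1+\alpha_j)}\prod_{j=2}^S\alpha_je^{-\alpha_jv_j},$$

and the leading factor tends to 1. The probability that a sampled kernel is regular therefore tends to

$$\big(e^{-1/\sqrt K}-e^{-\sqrt K}\big)^{\phi(S-1)}.$$

Choose $K$ so that this exceeds $0.99$.

By the same density formula and (3.1), two independent samples have $\|\theta-\theta'\|_\infty<d$ with probability at most

$$O\Big(\prod_{(c,j)}\eta_j\alpha_j\Big)=\lambda^{-\kappa_-+o(1)}.$$

Call a sample *good* if it is regular and at distance at least $d$ from all other samples. By the bound on $n$, each sample is good with probability at least $0.98$, independently of the rewards.

Label a good sample 1 if $r(1,1)>1/2$, and 0 otherwise. Play the word of Lemma 5 for the good samples, followed by the holding rule. Up to $o(1)$, the utility in a good sample with label 1 is $r(1,1)$. With label 0, it is the average reward on the cycle of the other $S-1$ states, which is independent of $r(1,1)$. The expected utility in a good sample is thus $\frac38+\frac14-o(1)$. Since $0.98\cdot\frac58>0.6$, the result follows. ∎

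### 3.3 Shorter horizons

Theorems 2 and 3 require $H$ to be very large compared with $S$ and $A$. A deterministic version of the construction gives a non-asymptotic bound.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $S\ge4$, $A\ge2$ and $\epsilon<1/5$. If an integer $k$ satisfies $1\le k\le(A-1)S-2$ and $H\ge CS^3k2^k$, then $n^*(\epsilon,H)>2^{k-1}$.*

*Proof.* Select $k$ free pairs, and fix the other free rows arbitrarily. For $z\in\{0,1\}^k$, set $p_{c,2}=z_c$ and $p_{c,1}=1-z_c$ on the selected pairs. A toss of $c$ is then an exact $z_c$-gate. One negation, with $m=1$ and scratch state 0, gives a $(1-z_c)$-gate.

Given labels on these $2^k$ kernels, first move the initial state to 2. For each $z'$ with label 1, run $k$ gates from 2 to 3, the $c$-th of which moves the state exactly when $z_c\ne z'_c$. Then move 2 to 1, and 3 to 2. The whole word ends at 1 if the true kernel has label 1, and at 2 otherwise. Its length is $O(S^3k2^k)$ with an absolute constant, hence at most $H/20$ for a suitable $C$.

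Use the rewards of Theorem 2 and follow the word by the holding rule. The utility is at least $19/20$. If $n\le2^{k-1}$, then (3.2) bounds the average utility of any procedure by $3/4$. Some labelling therefore gives an expected loss of at least $1/5$. ∎

In particular, four states and $O(\log H)$ actions already force $\Omega(H/\log H)$ samples, which matches the union bound up to logarithmic factors. Hence $n^*$ has no bound polynomial in $S$, $A$ and $\log H$. This contrasts with episodic learning in a single unknown MDP, where such a bound holds for the number of episodes [8].

## 4 Discussion

For fixed state and action spaces, the number of sampled MDPs needed to find a near-optimal memoryless policy is unbounded in the horizon, but only polylogarithmic. The exponent has a simple reading. Measuring the $j$-th largest probability of a row uses up about $j$ states, and each remaining state improves the precision by a factor of order $\log H$. Summing over $j$ and over the $AS$ rows gives about $AS^3/2$.

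Theorem 1 is uniform over policies. It therefore justifies treating the empirical value of any memoryless policy selected from the sample, including the output of MSBI, as an approximate lower bound on the Bayes-optimal utility. Theorems 2 and 4 apply to every procedure that accesses the belief only through samples. Theorem 3 is narrower: it concerns the exact empirical optimum rather than the greedy policy of MSBI, and its Dirichlet parameters depend on $H$.

We have not determined the exact exponent for given $S$ and $A$. The gap between $\kappa_-$ and $\kappa_+$ comes mainly from the $S+2$ control pairs and from the states reserved for output. We also have not tried to optimise the dependence on $\epsilon$ in Theorem 1.
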